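# Blind Learning in Adversarial Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well one can learn in an adversarial deterministic Markov decision process (ADMDP) with bandit feedback if the transition graph is unknown and the state is never observed. For strongly connected graphs with $n$ states and $A$ actions, and for long horizons $T$, we show that the minimax regret is $A^{n/3}T^{2/3}$, up to factors polynomial in $n$, $A$ and $\log T$. When $n$ is also unknown, a single algorithm still has regret $O(T^{2/3})$ on every strongly connected graph, and the best possible coefficient rises to $A^{n/2}$. We assume no reset action, synchronizing word or mixing property.

## 1. Introduction

Dekel & Hazan (2013) illustrate the ADMDP model with a cleaning robot that has a floor plan and knows where it stands. They remark that the floor plan is dispensable, and indeed a robot that recognizes its location can draw one. We ask what happens when both are taken away. The robot presses buttons, is told how well each press went, and senses nothing else. Can it compete with the best policy that sees the state, and at what price?

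The environment has a finite state set $\mathcal V$, an initial state $v_0$, and a set $\mathcal A$ of $A\ge2$ actions. Action $a$ moves state $v$ to a state $v\cdot a$. These labeled edges form the transition graph $G$, which we always assume to be strongly connected. Before play begins, an adversary fixes $G$, $v_0$ and loss functions $f_1,\dots,f_T:\mathcal V\times\mathcal A\to[0,1]$.

On step $t$ the player chooses an action $a_t$, possibly at random, and moves from $V_{t-1}$ to $V_t=V_{t-1}\cdot a_t$, where $V_0=v_0$. It observes only the number $f_t(V_{t-1},a_t)$. We call such a player *blind*. A fixed policy $\pi:\mathcal V\to\mathcal A$ visits states $v^\pi_0=v_0,v^\pi_1,\dots$, and the player's regret is

$$R(T)=\mathbf E\sum_{t=1}^T f_t(V_{t-1},a_t)-\min_\pi\sum_{t=1}^T f_t\big(v^\pi_{t-1},\pi(v^\pi_{t-1})\big).$$

A blind player faces three difficulties. Losses cannot serve as landmarks, because they change arbitrarily. The past cannot always be erased: if every action permutes the states, no sequence of actions merges two states. Finally, as Dekel and Hazan point out, reaching the cycle of a good policy is not enough. The player must go around it in the same *phase* as the policy.

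### 1.1. Related Work and Our Contribution

With observed states, Arora et al. (2012a) proved regret $\tilde O(T^{3/4})$ and Dekel & Hazan (2013) proved $O(n^3AT^{2/3})$. The exponent $2/3$ is optimal by the switching cost lower bound of Dekel et al. (2014), whose logarithmic factor was settled by Gan (2026). Dai et al. (2022) extended the rate to known stochastic transitions, assuming a state in which the player can stay. All of these algorithms use the state.

Work on hidden states makes other assumptions or obtains much weaker rates. Rivest & Schapire (1993) learn automata without resets, using outputs that do not change over time. Arora et al. (2012b) need an environment that forgets old actions. In the hidden bandit problem of Feige et al. (2017), which has two unobserved states and a random transition, the regret is $\Omega(T/\log^{3/2}T)$. We know of no earlier bounds for blind play in general ADMDPs.

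Write $O^*$ to hide a factor $(nA)^{O(1)}$. We prove the following.

- **Known size.** Given $n$, a blind player achieves regret $O^*(A^{n/3}T^{2/3})$ for $T\ge(27A)^n$. This is optimal up to factors polynomial in $n,A,\log T$.
- **Unknown size.** One player achieves $O^*(A^{n/2}T^{2/3}+(3A)^nT^{1/3})$ for all $n$ at once. The leading term is optimal in the same sense among players with regret $O(T^{2/3})$ on the one-state graph.
- **Short horizons.** The horizon at which regret falls to a small constant fraction of $T$ is $A^n$, up to factors polynomial in $n$ and $A$.
- **Known graph.** A blind player that knows $G$ but not $v_0$ has regret $O^*(T^{2/3})$. The exponential price therefore arises only when both the graph and the state are hidden.

The bare rate $T^{2/3}$ is easy when $n$ is known: treat each pair of a candidate graph and a policy as a bandit arm. This gives a coefficient of $n^{\Theta(nA)}$. To obtain the optimal one, we build a single tour that meets every policy of every graph in the right phase. The tour has stops at which the player can wait without changing the rest of its route. The player then spreads each epoch over the stops, paying for only a few tours.

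Several ingredients are borrowed. The tour follows the probabilistic construction of universal traversal sequences (Aleliunas et al., 1979). Our estimates are in the style of Exp4 (Auer et al., 2002), and time is divided by systematic sampling (Madow, 1949). Koren et al. (2017) obtained a related saving for bandits with a known symmetric movement cost. For unknown $n$ we use a form of nested exponential weights (Martin et al., 2022), and the resulting trade-off is analogous to that of Lattimore (2015). The lower bound combines the combination lock of Moore (1956) with the random walk of Dekel et al. (2014).

## 2. Preliminaries

A *word* is a finite sequence of actions, and $v\cdot y$ is the state reached from $v$ by the word $y$. If there are at most $n$ states, then $v\cdot y^n$ lies on a cycle of the map $u\mapsto u\cdot y$, and that cycle has length at most $n$. Let $\Lambda=\operatorname{lcm}(1,\dots,n)$. Hanson (1972) proved that $\Lambda<3^n$.

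**Phases.** Consider a policy $\pi$ whose trajectory ends in a cycle of length $k$. Let actions operate on $\mathcal V\times\mathbb Z_k$ by $(v,r)\cdot a=(v\cdot a,r+1)$. The *phase graph* $\Omega$ consists of the nodes reachable from $(v_0,0)$. It has at most $n^2$ nodes and always contains the player's node $(V_t,t\bmod k)$. It is strongly connected, since any walk from $v_0$ can be closed in $G$ and then repeated $k$ times.

The set $\Gamma=\{r:(v_0,r)\in\Omega\}$ is closed under addition, so it is a subgroup of $\mathbb Z_k$. Each *fiber* $\{r:(v,r)\in\Omega\}$ is a coset of $\Gamma$. Indeed, prefixing closed walks shows that the fiber is invariant under $\Gamma$, and appending a path from $v$ to $v_0$ shows that its differences lie in $\Gamma$.

For $t\ge n$, the nodes $(v^\pi_t,t\bmod k)$ run through a cycle of $\Omega$, called the *track*. The track has one node for each residue. A player that is on the track at a time $t\ge n$ is therefore in state $v_t^\pi$.

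**Hypotheses.** A *hypothesis* consists of a strongly connected graph, an initial state and a policy. Let $\mathcal H_n$ contain all hypotheses with state set $\{1,\dots,n'\}$ for some $n'\le n$ and initial state $1$. Its size $K_n$ satisfies $\ln K_n=O(n^2A)$.

From the player's past actions, each hypothesis computes a *believed* state and a believed node in its own phase graph. A hypothesis is *correct* if its graph and initial state are the true ones, up to renaming states. Its policy may be arbitrary.

**Routines.** Our algorithms work in epochs. Given any history and a positive probability vector $p$ on a set of hypotheses, a $(\tau,\kappa,c)$-*routine* plays $\tau$ steps and outputs a nonnegative vector $\hat\ell$. Let $X$ be the player's loss in the epoch, and let $L(h)$ be the loss in the same epoch of the policy of $h$, run from time $0$. We require, conditionally on the history:

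- **(R1)** $\langle p,\hat\ell\rangle=X$.
- **(R2)** $\mathbf E\langle p,\hat\ell^2\rangle\le\kappa\tau$, with the square taken coordinatewise.
- **(R3)** $\mathbf E\,\hat\ell(h)\le L(h)+c$ for every correct $h$.

The first two conditions must hold even if no hypothesis is correct.

We will first construct a vector $\tilde\ell\ge0$ with $\langle p,\tilde\ell\rangle\le X$, and then add the *remainder* $X-\langle p,\tilde\ell\rangle$ to every coordinate. This ensures (R1) and increases the second moment by $X^2-\langle p,\tilde\ell\rangle^2\le\tau^2$.

For a probability vector $r$, a vector $z\ge0$ and $\eta>0$, we use the standard inequalities

$$\langle r,z\rangle-\frac\eta2\langle r,z^2\rangle\;\le\;-\frac1\eta\ln\langle r,e^{-\eta z}\rangle\;\le\;\langle r,z\rangle.\tag{1}$$

**Lemma 2.1.** *Suppose that a set of $K$ hypotheses contains a correct one whose policy is optimal. A $(\tau,\kappa,c)$-routine for this set with $\tau\le T$ yields*

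$$R(T)\le2\sqrt{\kappa T\ln K}+2cT/\tau.$$

*Proof.* Pad the game with zero losses to $J=\lceil T/\tau\rceil\le2T/\tau$ epochs. In each epoch take $p(h)\propto e^{-\eta\hat L(h)}$, where $\hat L$ is the sum of the earlier outputs. Summing the left inequality in (1) and using (R1) and (R2), the expected total loss is at most

$$\mathbf E\hat L(h)+\frac{\ln K}\eta+\eta\kappa T$$

for every $h$. Apply (R3) and take $\eta=\sqrt{\ln K/(\kappa T)}$. $\square$

## 3. Limits on Blind Learning

A player that does well on the one-state graph cannot afford a thorough search for hidden states. Let $\lambda=\lfloor\log_2T\rfloor+1$.

**Theorem 3.1.** *Let $n\ge3$ and $B>0$. Suppose that a blind player has regret at most $B$ on the one-state graph, for every loss sequence. Then on some graph with $n$ states and some loss sequence,*

$$R(T)\ge\min\left\{\frac T{32},\ \frac{T}{1024\lambda}\sqrt{\frac{A^{n-1}}B}\right\}-n.$$

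The appendix contains the proof. Taking $B=A^{(n-1)/3}(T/(1024\lambda))^{2/3}$ makes the second entry of the minimum equal to $B$, which gives the following.

**Corollary 3.1.** *For $n\ge3$, every blind player has, on some graph with at most $n$ states and some loss sequence,*

$$R(T)\ge\min\left\{\frac T{32},\ A^{(n-1)/3}\Big(\frac{T}{1024\lambda}\Big)^{2/3}\right\}-n.$$

## 4. An Algorithm for Graphs of Known Size

In this section the player is given an upper bound $n$ on the number of states.

### 4.1. The Tour

Fix a cycle length $k\le n$. A random *piece* is generated by drawing $j$ uniformly from $\{1,\dots,n\}$, a uniform word $y\in\mathcal A^j$, and a fair coin.

- If the coin shows tails or $j<k$, the piece is $y$.
- Otherwise, let $w$ be the last $k$ letters of $y$. The piece consists of $yw^n$, then a marker called a *stop* with *loop word* $w$, and then $w^Y$.

Here $Y\ge0$ is an independent integer with an arbitrary fixed distribution. We take $Y=0$ except in Section 6.1.

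A stop is *good* for a hypothesis of cycle length $k$ if its believed node at the stop is on the track and $w$ lists the next $k$ actions of its policy.

**Lemma 4.1.** *Fix $h\in\mathcal H_n$ of cycle length $k$, a starting node in its phase graph, and an integer $g\ge1$. With probability at least $1-2^{-g}$, a sequence of $12n^6A^ng$ independent pieces contains a good stop.*

*Proof.* The nodes between pieces form a Markov chain on $\Omega$. Every word of length $1\le j\le n$ occurs as a piece with probability at least $A^{-j}/(2n)$, so the chain is irreducible. Let $\mu$ be its stationary distribution.

Shifts by $\Gamma$ commute with all words. Hence $\mu$ is constant on fibers, and there is a state $z$ all of whose nodes have mass at least $n^{-2}$. If $z\cdot y=v$, then $y$ maps the fiber of $z$ onto the fiber of $v$, because both are cosets of $\Gamma$. Every $v\ne z$ is reached from $z$ by a word of length at most $n-1$. Stationarity therefore gives

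$$\mu(\xi)\ge\frac{1}{2n^3A^{n-1}}\qquad\text{for all }\xi\in\Omega.$$

Suppose that a set of pieces has probability $\beta$. Starting from $\xi$, the expected number of pieces until a member of this set is drawn at $\xi$ is at most $1/(\mu(\xi)\beta)$. This follows from Wald's identity: excursions from $\xi$ have mean length $1/\mu(\xi)$, and each begins with such a piece with probability $\beta$.

Consequently, crossing a prescribed edge of $\Omega$ from its tail takes at most $4n^4A^n$ pieces in expectation. Reaching a prescribed node from anywhere takes at most $4n^6A^n$.

Let $u$ be a shortest word leading from $z$ to the policy's cycle, so $|u|\le n-k$. Let $w$ be the word of that cycle, read from the entry point. Some node $\xi$ over $z$ is mapped to the track by $u$. The choice $y=uw$ with heads has probability at least $A^{-n}/(2n)$, and produces a good stop when drawn at $\xi$. Starting from $\xi$, this takes at most $2n^3A^n$ pieces in expectation.

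From any node, the expected wait for a good stop is thus at most $6n^6A^n$. Apply Markov's inequality to $g$ successive groups of $12n^6A^n$ pieces. $\square$

Set

$$g=\lceil\log_2(4n^2K_n)\rceil,\qquad M=12n^6A^ng,\qquad H_n=3n^2M=O^*(A^n).$$

There are at most $n^2K_n$ pairs of a hypothesis and a starting node. By a union bound, some sequence of $M$ pieces contains a good stop for every such pair with cycle length $k$. Fix one, and append letters to make its length a multiple of $k$. The resulting word $x_k$ is the *tour*. It has at most $M$ stops and at most $H_n$ letters.

### 4.2. The Routine

Following the tour to one stop and spending the epoch there would involve $O^*(A^n)$ arms, each with a travel cost of $O^*(A^n)$. That leads to the coefficient $A^{2n/3}$. We instead divide the epoch among the stops.

At the start of the epoch, assign each $h\in\mathcal H_n$ a *type* $(k,m)$. Here $k$ is its cycle length. If its believed state is $v$, then $m\le n$ is the period of $v\cdot x_k^n$ under $x_k$. Let $i(h)$ be the first stop that is good for $h$ when the tour is started from the node that $h$ would believe after $x_k^n$.

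The routine proceeds as follows.

1. Draw a type $(k,m)$ with probability equal to its total mass $P$ under $p$. Let $p_i$ be the conditional probability that $i(h)=i$, given this type. Partition $[0,1)$ into half-open intervals $I_i$ of lengths $p_i$, in the order of the stops.
2. Let $S=\lceil\tau/(k\Lambda)\rceil$ and draw $U$ uniformly from $[0,1)$. For $j=0,\dots,S-1$, assign *slot* $j$ to stop $i$ in *lap* $r\in\{0,1\}$ if $U+j/S\in r+I_i$.
3. Play $n+m+1$ copies of $x_k$. Copy $n+1$ is lap $0$, and copy $n+m+1$ is lap $1$. At each stop of these two laps, insert $w^\Lambda$ once for every assigned slot, where $w$ is the loop word. Halt after $\tau$ steps.
4. Let $\ell_i$ be the loss suffered in the slots at stop $i$. Set $\tilde\ell(h)=\ell_{i(h)}/(Pp_{i(h)})$ if $h$ has the drawn type, and $\tilde\ell(h)=0$ otherwise. Add the remainder to obtain $\hat\ell$.

The slots alone contain at least $\tau$ steps, so the schedule fills the epoch.

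**Lemma 4.2.** *For every $\tau\ge1$, this is a $(\tau,\kappa,c)$-routine for $\mathcal H_n$ with*

$$\kappa=2n^2(\tau+n3^nH_n),\qquad c=3nH_n.$$

*Proof.* We have $\langle p,\tilde\ell\rangle=\sum_i\ell_i$. The remainder is the loss outside the slots, so it lies in $[0,3nH_n]$, and (R1) holds.

We claim that for each step $t$ of the epoch, given the type,

$$\Pr(t\text{ belongs to a slot at stop }i)\le p_i.\tag{2}$$

Slots are played in increasing order of $j$. If slot $j$ is assigned to stop $i$ in lap $r$, it begins after exactly $o_i+rm|x_k|+jk\Lambda$ steps, where $o_i$ does not depend on $U$. For each $r$, there is therefore at most one index $j_r\in\{0,\dots,S-1\}$ that could cover $t$.

If both indices exist, then $j_1\le j_0$, and the probability in (2) is at most

$$|I_i\cap[j_0/S,1)|+|I_i\cap[0,j_1/S)|\le p_i.$$

If an index does not exist, its term is absent. This proves (2).

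For (R2), note that (2) gives $\mathbf E\ell_i\le\tau p_i$. At most $Sp_i+1$ slots are assigned to stop $i$, so $\ell_i\le k\Lambda(Sp_i+1)$. Given the type,

$$\sum_{i:p_i>0}\frac{\mathbf E\ell_i^2}{p_i}\le\tau k\Lambda(S+M)\le\tau(\tau+n3^nH_n).$$

Now $\langle p,\tilde\ell^2\rangle=P^{-1}\sum_i\ell_i^2/p_i$, and the factor $P^{-1}$ cancels the probability of drawing the type. Summing over at most $n^2$ types and adding $\tau^2$ for the remainder proves (R2). So far we have used nothing about the true graph.

For (R3), let $h$ be correct and suppose that its type is drawn. Every stop is preceded by $w^n$, so the true state there has period at most $n$ under $w$. A complete slot thus changes neither the state nor the time modulo $k$, and the tour visits the same nodes as it would without slots.

By the definition of $m$, and because $k$ divides $|x_k|$, both laps start at the node used to define $i(h)$. In either lap, a slot at stop $i(h)$ therefore reproduces the states and actions of the policy of $h$ at the same times. These times are at least $n$, since $x_k^n$ is played first. Losses are nonnegative, so (2) gives $\mathbf E\tilde\ell(h)\le L(h)$. Adding the remainder proves (R3). $\square$

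### 4.3. Regret Upper Bound

**Theorem 4.1.** *Given $n$ and $T$, there is a blind player that satisfies, on every graph with at most $n$ states,*

$$R(T)=O^*\big(A^{n/3}T^{2/3}+(3A)^{n/2}\sqrt T\big).$$

*Proof.* The bound is trivial if $T<H_n$. Otherwise, apply Lemmas 2.1 and 4.2 with $\tau=\lceil H_n^{2/3}T^{1/3}\rceil\le T$. They give

$$R(T)=O^*\big(\sqrt{\tau T}+\sqrt{3^nH_nT}+H_nT/\tau\big),$$

and $H_n=O^*(A^n)$. $\square$

The first term in the theorem dominates when $T\ge(27A)^n$. Together with Corollary 3.1, this yields our main result.

**Corollary 4.1.** *For $n\ge3$ and $T\ge(27A)^n$, the minimax regret of blind play on graphs with at most $n$ states is $A^{n/3}T^{2/3}$, up to an additive $n$ and factors polynomial in $n$, $A$ and $\log T$.*

## 5. Extension to Graphs of Unknown Size

We now match the trade-off of Theorem 3.1 for all sizes with a single player.

**Theorem 5.1.** *Given $T$ and $B\in[1,T]$, there is a blind player that satisfies, for every $n$ and every graph with $n$ states,*

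$$R(T)\le2B+\ln\!\Big(2+\frac{T^2}{B^3}\Big)\cdot O^*\!\left(T\sqrt{\frac{A^n}B}+\frac{(3A)^nT}B\right).$$

The algorithm has one *level* for each candidate size $l$. Level $l$ uses the routine of Lemma 4.2 for $\mathcal H_l$, with parameters $(\tau_l,\kappa_l,c_l)$, where $\tau_l$ is the least power of two that is at least $\sqrt{H_lB}$. The epochs of different levels are nested.

Let $N$ be the last level with $\tau_N\le T$. If there is none, set $N=0$ and play arbitrarily. Otherwise pad the game with zero losses to a multiple of $\tau_N$ that is at most $2T$. Set

$$\eta_l=\frac{B}{4l^2\kappa_lT},\qquad\omega_1=1,\qquad\omega_l=\frac{\min\{1,\eta_lB\}}{l^2}\quad(l\ge2).$$

Each level keeps its own vector $\hat L_l$, initially zero. With $\Phi_0=+\infty$, define

$$Z_l=\frac{\omega_l}{K_l}\sum_{h\in\mathcal H_l}e^{-\eta_l\hat L_l(h)},\qquad\Phi_l=-\frac1{\eta_l}\ln\big(e^{-\eta_l\Phi_{l-1}}+Z_l\big).$$

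The procedure $\mathrm{Play}(l,\rho)$ plays one epoch of level $l$. It first computes

$$q=\frac{e^{-\eta_l\Phi_{l-1}}}{e^{-\eta_l\Phi_{l-1}}+Z_l}.$$

- With probability $q$ it *delegates*, making $\tau_l/\tau_{l-1}$ successive calls to $\mathrm{Play}(l-1,\rho q)$.
- Otherwise it runs its own routine with $p\propto e^{-\eta_l\hat L_l}$, and adds $\hat\ell/(\rho(1-q))$ to $\hat L_l$.

Level $1$ never delegates. The player calls $\mathrm{Play}(N,1)$ repeatedly.

**Lemma 5.1.** *In a call to $\mathrm{Play}(l,\rho)$, let $X$ be the loss and $\Delta$ the increase in $\Phi_l$. Then $0\le\rho\Delta\le X$ and, given the history before the call,*

$$\mathbf E[X-\rho\Delta]\le\frac{\tau_l}\rho\sum_{j\le l}\eta_j\kappa_j.$$

*Proof.* We use induction on $l$. In both branches $\Delta=-\eta_l^{-1}\ln\langle r,e^{-\eta_lz}\rangle$, where $r=(q,(1-q)p)$ and $z$ lists the increases in $\Phi_{l-1}$ and $\hat L_l$.

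If the routine is run, then $z=(0,\hat\ell/(\rho(1-q)))$, and (R1) gives $\rho\langle r,z\rangle=X$. By (1), we have $0\le\rho\Delta\le X$. By (1) and (R2), the conditional mean of $X-\rho\Delta$ is at most

$$\frac{\eta_l\kappa_l\tau_l}{2\rho(1-q)}.$$

If the call delegates, then $z=(\Delta',0)$, where $\Delta'$ is the total increase in $\Phi_{l-1}$. By induction, $0\le\rho q\Delta'\le X\le\tau_l$. Hence (1) gives $0\le\rho\Delta\le X$ and $\rho\Delta\ge\rho q\Delta'-\eta_l\tau_l^2/(2\rho q)$. Using the induction hypothesis again, the conditional mean of $X-\rho\Delta$ is at most

$$\frac{\tau_l}{\rho q}\sum_{j<l}\eta_j\kappa_j+\frac{\eta_l\tau_l^2}{2\rho q}.$$

Weight the two bounds by $1-q$ and $q$, and use $\tau_l\le\kappa_l$. $\square$

*Proof of Theorem 5.1.* If $n>N$, then $2\sqrt{H_nB}>T$. It follows that $T\sqrt{H_n/B}>T/2$, and the bound is trivial. Assume that $n\le N$, and let $h\in\mathcal H_n$ be correct with an optimal policy.

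By Lemma 5.1, the expected loss is at most the expected increase in $\Phi_N$ plus $2T\sum_l\eta_l\kappa_l\le B$.

Initially $\Phi_1=0$ and $\Phi_{l-1}-\omega_l/\eta_l\le\Phi_l\le0$ for $l\ge2$. Thus $\Phi_N\ge-B$ at the start. At the end,

$$\Phi_N\le\Phi_n\le\hat L_n(h)+\frac{\ln(K_n/\omega_n)}{\eta_n}.$$

Fix an epoch of level $n$. Its estimate enters $\hat L_n$ with multiplier $1/(\rho(1-q))$ if the routine of level $n$ is run on it, and with multiplier zero otherwise. This multiplier is a product of successive indicators, each divided by its conditional probability. It has mean one and is determined before the routine starts. By (R3), $\mathbf E\hat L_n(h)$ therefore exceeds the optimal policy's loss by at most $2c_nT/\tau_n$. Altogether,

$$R(T)\le2B+\frac{4n^2\kappa_nT}{B}\ln\frac{K_n}{\omega_n}+\frac{2c_nT}{\tau_n}.$$

Finally, $\sqrt{H_nB}\le\tau_n\le2\sqrt{H_nB}$. This gives $1/(\eta_nB)=O^*((3A)^n)\,T/B^{3/2}$, and so $\ln(K_n/\omega_n)=O^*(1)\ln(2+T^2/B^3)$. Substituting the values of $\kappa_n$ and $c_n$ completes the proof. $\square$

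**Corollary 5.1.** *There is a blind player, given only the action set, that satisfies for every $T$ and every graph with $n$ states*

$$R(T)=O^*\big(A^{n/2}T^{2/3}+(3A)^nT^{1/3}\big).$$

*Conversely, any player with regret $O(T^{2/3})$ on the one-state graph has worst-case regret $\Omega(A^{(n-1)/2}T^{2/3}/\log T)$ on graphs with $n\ge3$ states, for all sufficiently large $T$.*

*Proof.* For known $T$, take $B=T^{2/3}$. For unknown $T$, restart the estimates on intervals of doubling length, keeping the record of past actions. The routines work from any history, so each interval obeys the bound against every policy run from time $0$. The bounds sum geometrically. The converse is Theorem 3.1. $\square$

## 6. Extensions to Short Horizons and Known Graphs

### 6.1. Short Horizons

The factor $3^n$ above comes from waiting in multiples of $\Lambda$. Removing it, at the cost of a worse exponent of $T$, locates the horizon at which learning begins.

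**Theorem 6.1.** *Given $n$ and $T$, there is a blind player with $R(T)=O^*(A^{n/5}T^{4/5})$ on every graph with at most $n$ states.*

Regret $T/100$ is thus attainable once $T\ge(nA)^CA^n$, for an absolute constant $C$. By Corollary 3.1, it is unattainable for $100n\le T\le(nA)^{-C}A^n$ if $C$ is large enough.

*Proof.* Keep $g$ and $M$ from Section 4.1, and set

$$Q=\lceil n^2(g+\ln(Mn))\rceil,\qquad H'=M(3n^2+nQ)=O^*(A^n).$$

We may assume $T\ge H'$. Let $s=\lfloor(T/H')^{1/5}\rfloor$, $\theta=sH'$ and $\tau=s^3H'\le T$.

Fix an action $a$. The type of a hypothesis is now $(k,m)$, where $k$ is its cycle length and $m$ is the period under $a$ of its believed state after $a^n$. Draw a type with probability equal to its mass $P$. Let $p'$ be $p$ conditioned on this type, and put $b=km$ and $D=\lceil s\theta/b\rceil$.

The routine plays $a^{n+bU}$, with $U$ uniform on $\{0,\dots,D-1\}$. It then plays a prepared word consisting of $s^2$ *passes*, until the epoch ends. For hypotheses of the drawn type, the believed node at the start of the prepared word does not depend on $U$. We construct this word before drawing $U$.

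*Constructing a pass.* Draw $M$ pieces with $Y\sim\mathrm{Binomial}(Q,1/2)$. A stop *serves* the hypotheses of the drawn type for which it is the first good stop of the pass. If these have $p'$-mass $\beta$, insert a pause of $b\lceil\theta\beta/b\rceil$ steps at that stop, repeating the loop word.

Pauses may alter the believed states, but the random suffix $w^Y$ hides their effect. Modulo any integer at most $n$, the nontrivial Fourier coefficients of $Y$ have modulus at most $e^{-Q/n^2}$. Whatever the pause, the next believed node is therefore within total variation $ne^{-Q/n^2}$ of uniform on its cycle under $w$.

For each hypothesis, we can thus couple the pass with the process of Lemma 4.1 in which $Y$ is uniform on $\{0,\dots,\Lambda-1\}$. The probability that the hypothesis is not served is at most

$$2^{-g}+Mne^{-Q/n^2}\le\frac1{2K_n}.$$

Fix a realization that serves all hypotheses of the drawn type. Its length lies in $[\theta,\theta+H']$. Construct the passes one after another in this way.

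*The estimate.* If step $t$ lies in a pause serving $h$, let $\alpha_t(h)$ be $\theta$ divided by the full length of that pause. Otherwise let $\alpha_t(h)=0$. With $\ell_t$ the observed loss, set

$$\tilde\ell(h)=\frac1P\sum_t\alpha_t(h)\ell_t.$$

At every step $\langle p',\alpha_t\rangle\le1$, and over a complete pass these numbers sum to $\theta$. The remainder therefore lies between $0$ and $n+s\theta+s^2H'\le3\tau/s$. Also $\sum_t\alpha_t(h)\le s^2\theta=\tau$. Summing over types gives (R2) with $\kappa=2n^2\tau$.

Fix $t$. As $U$ varies, step $t$ corresponds to at most $D$ positions of the prepared word, all congruent modulo $b$. They meet at most $bD/\theta+2$ passes. Within one pass their total weight for $h$ is at most $\theta/b$, since pause lengths are multiples of $b$. Hence

$$\mathbf E_U\,\alpha_t(h)\le\frac1D\Big(\frac{bD}\theta+2\Big)\frac\theta b\le1+\frac2s.$$

If $h$ is correct, the player reproduces its policy whenever $\alpha_t(h)>0$. So (R3) holds with $c=5\tau/s$. Lemma 2.1 now gives $R(T)=O^*(\sqrt{s^3H'T}+T/s)$, which is the stated bound. $\square$

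### 6.2. Known Graphs

**Theorem 6.2.** *A blind player that knows $G$ but not $v_0$ can achieve $R(T)=O\big((n^5A\log A)^{1/3}T^{2/3}\big)$.*

*Proof.* Use the $nA^n$ hypotheses consisting of $G$, an initial state and a policy. Let $e_t(h)$ be the triple formed by the initial state of $h$ and the state and action of its policy on step $t$. Let $q_t$ be the distribution of $e_t(h)$ under $p$. It is supported on at most $n^2A$ triples.

In each epoch draw $h'\sim p$. Steer its believed node to its track, which takes fewer than $n^2$ steps, and then follow its policy. Summing over all but the first $n^2$ steps of the epoch, set

$$\tilde\ell(h)=\sum_t\ell_t\,\frac{\mathbb 1[e_t(h)=e_t(h')]}{q_t(e_t(h'))}.$$

The remainder lies in $[0,n^2]$. By Cauchy–Schwarz,

$$\mathbf E\langle p,\tilde\ell^2\rangle\le\tau\sum_t\mathbf E\frac1{q_t(e_t(h'))}\le n^2A\tau^2.$$

If $h$ is correct and $e_t(h')=e_t(h)$, then $h'$ is also correct, and $\ell_t$ is the loss of the policy of $h$. Thus $\mathbf E\tilde\ell(h)\le L(h)$.

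This is a routine with $\kappa=2n^2A\tau$ and $c=n^2$. The claim is trivial unless $T\ge n^5A\ln A$, and then Lemma 2.1 with $\tau=\lceil(nT/(A\ln A))^{1/3}\rceil$ proves it. $\square$

## 7. Conclusions

Strong connectivity alone suffices for regret $O(T^{2/3})$ in an ADMDP, even for a player that sees only its losses. The optimal coefficient is polynomial if the graph is known. It is $A^{n/3}$ if only the size is known, and $A^{n/2}$ if nothing is known, up to polynomial and logarithmic factors.

Three questions remain. For horizons between $A^n$ and $(27A)^n$ our bounds do not match, and we do not know whether the second term of Theorem 4.1 can be removed. We have not determined the polynomial factors. Finally, our algorithms keep weights on up to $n^{O(nA)}$ hypotheses, and it would be interesting to attain the same regret with memory polynomial in $n$, $A$ and $\log T$.

## References

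Aleliunas, R., Karp, R. M., Lipton, R. J., Lovász, L., and Rackoff, C. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

Arora, R., Dekel, O., and Tewari, A. Deterministic MDPs with adversarial rewards and bandit feedback. *UAI*, 2012a.

Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012b.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Dai, Y., Luo, H., and Chen, L. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*, 2022.

Dekel, O., Ding, J., Koren, T., and Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014. arXiv:1310.2997.

Dekel, O. and Hazan, E. Better rates for any adversarial deterministic MDP. *ICML*, 2013.

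Feige, U., Koren, T., and Tennenholtz, M. Chasing ghosts: competing with stateful policies. *SIAM Journal on Computing*, 46(1), 2017.

Gan, C. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

Hanson, D. On the product of the primes. *Canadian Mathematical Bulletin*, 15, 1972.

Koren, T., Livni, R., and Mansour, Y. Multi-armed bandits with metric movement costs. *NIPS*, 2017.

Lattimore, T. The Pareto regret frontier for bandits. *NIPS*, 2015.

Madow, W. G. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

Martin, M., Mertikopoulos, P., Rahier, T., and Zenati, H. Nested bandits. *ICML*, 2022.

Moore, E. F. Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press, 1956.

Rivest, R. L. and Schapire, R. E. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.

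## Appendix

*Proof of Theorem 3.1.* Call one action $0$. Let $\mathcal Y$ be the set of words of length $n-1$ whose last letter is not $0$. Then $|\mathcal Y|\ge\max\{2,A^{n-1}/2\}$.

**The graphs.** For $y\in\mathcal Y$, the lock $G_y$ has states $0,\dots,n-1$ and starts at state $0$. From $i<n-1$, the letter $y_{i+1}$ leads to $i+1$, and every other letter leads to state $0$. In the *open* state $n-1$, action $0$ stays put and every other action leads to state $0$. This graph is strongly connected.

Feed the same action sequence to all the locks. A lock can open only when the last $n-1$ actions spell its word, and every nonzero action closes any open lock. Hence at most one lock is open at a time. If $M_y$ counts the openings of $G_y$ and $F$ counts the nonzero actions, then

$$\sum_yM_y\le F.$$

**The losses.** Let $\operatorname{par}(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{\operatorname{par}(t)}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $\sigma^2=1/(128\lambda)$. Lemma 2 of Dekel et al. (2014) gives two facts:

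- Each $W_t$ with $t\le T$ is a sum of at most $\lambda$ of the Gaussians.
- For each $s$, at most $\lambda$ indices $t\le T$ satisfy $\operatorname{par}(t)<s\le t$.

By the first fact and Chebyshev's inequality, $\Pr(|W_t|>1/4)\le1/8$. Put

$$\epsilon=\min\left\{\frac14,\ \frac1{128\lambda}\sqrt{\frac{A^{n-1}}B}\right\},$$

and define

$$f_t(v,a)=\tfrac12\mathbb 1[a\ne0]+\tfrac12\operatorname{clip}\big(\tfrac12+W_t-\epsilon\mathbb 1[v\text{ is open}]\big),$$

where clip is the projection onto $[0,1]$. Use the same formula on the one-state graph, whose state is not open.

Let $\mathbf P_0$ and $\mathbf P_y$ refer to play on the one-state graph and on $G_y$. On the one-state graph the regret is half the expected number of nonzero actions, so $\mathbf E_0F\le2B$.

**Indistinguishability.** Let $\chi_t^y$ indicate that the first $t-1$ actions leave $G_y$ open, with $\chi^y_0=0$. Define $O_t=W_t$ under $\mathbf P_0$ and $O_t=W_t-\epsilon\chi_t^y$ under $\mathbf P_y$. In both games, $a_t$ is the same function of the player's random seed and $O_1,\dots,O_{t-1}$.

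Given these variables, $O_t$ is Gaussian with variance $\sigma^2$ in both games, and the two means differ by $\epsilon|\chi^y_t-\chi^y_{\operatorname{par}(t)}|$. The sequence $\chi^y$ changes at most $2M_y$ times. By the second fact above, the means differ for at most $2\lambda M_y$ indices $t$. The chain rule, applied to the seed and $O_1,\dots,O_T$, gives

$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_y)\le\frac{\epsilon^2}{2\sigma^2}\cdot2\lambda\,\mathbf E_0M_y=128\epsilon^2\lambda^2\,\mathbf E_0M_y.$$

The average of $\mathbf E_0M_y$ over $y$ is at most $4B/A^{n-1}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most

$$16\epsilon\lambda\sqrt{B/A^{n-1}}\le\frac18.$$

Since $\sum_y\chi_t^y\le1$, it follows that for every $t$,

$$\frac1{|\mathcal Y|}\sum_y\mathbf P_y(\chi_t^y=1)\le\frac1{|\mathcal Y|}+\frac18\le\frac58.$$

**The regret.** On $G_y$, compare the player with the policy that spells $y$ and then repeats $0$. In the first $n-1$ steps, this policy loses at most $(n-1)/2$ more than the player. On every later step it loses no more than the player, and it loses at least $\epsilon/2$ less if $\chi_t^y=0$ and $|W_t|\le1/4$.

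For uniformly random $y$, this event has probability at least $1-5/8-1/8=1/4$. The expected regret is therefore at least

$$\frac\epsilon8(T-n+1)-\frac{n-1}2\ge\frac{\epsilon T}8-n.$$

Some fixed $y$ and some realization of $W$ attain this bound. Substituting the value of $\epsilon$ proves the theorem. $\square$
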